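# Lasting Acceleration of Physics-Informed Neural Network Training with a Fixed Prior Dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prior dictionary based physics-informed neural network (PD-PINN) multiplies the $N$ outputs of a network by $N$ fixed functions, called words, and adds the products. We ask how much of the resulting acceleration can survive when the dictionary stays fixed and training continues indefinitely. We answer this up to constants, for gradient descent on elliptic problems in $\mathbb R^d$ in the neural tangent kernel model. For tanh networks of any depth, the best lasting gain in resolved frequency has order $\min\{N^{1/d},B\}$, where $B$ measures the roughness of the words in the Gevrey class of order $3/2$. Fourier, polynomial and spline dictionaries therefore give only a bounded lasting gain, whatever their size. An explicit $C^\infty$ dictionary of iterated lacunary series attains the optimum and reduces an iteration count $k$ to $k^{CN^{-2/(3d)}}$. For kernels of finite smoothness, the best lasting speed-up is bounded for $d\le3$, of order $\log N$ for $d=4$, and of order $N^{1-4/d}$ for $d\ge5$.

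**Keywords:** prior dictionary, PINN, neural tangent kernel, lacunary series, elliptic equations

## 1. Introduction

Physics-informed neural networks (PINNs) [1] approximate the solution of

$$\mathcal L[u]=q\ \text{ in }\Omega,\qquad u=\tilde u\ \text{ on }\partial\Omega\tag{1}$$

by minimizing

$$Loss(F)=\mathbb E|\mathcal L[F](\mathbf Y)-q(\mathbf Y)|^2+\mathbb E|F(\mathbf X)-\tilde u(\mathbf X)|^2,$$

with $\mathbf Y$ uniform on $\Omega$ and $\mathbf X$ uniform on $\partial\Omega$. Peng, Zhou, Zhang and Yao [2] proposed the ansatz

$$F(x)=\langle D(x),v(x)\rangle,\qquad D=(f_1,\dots,f_N),$$

where $v$ is a tanh network with $N$ outputs and the dictionary $D$ is chosen before training. With trigonometric functions and spherical harmonics as words, they observed large gains over the first one or two thousand iterations.

Several works explain gains of this kind. PhaseDNN [3] multiplies networks by plane waves, so that each network has to learn only a narrow frequency band. De Ryck et al. [4] relate training speed to conditioning, and precondition Fourier features by rescaling them. The effect of a partition of unity on the spectrum of shallow feature models is studied in [5, 6]. For the kernels themselves, the power series of the tanh tangent kernel is estimated in [7]. On spheres, [8] shows that smooth activations give superpolynomial spectral decay, while activations of finite smoothness give Sobolev spaces.

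The idea of [3] suggests that $N$ plane waves, spaced by the bandwidth the network can learn, multiply that bandwidth by $N^{1/d}$. However, the network's bandwidth grows during training and the spacing does not, so the bands eventually overlap. This leads to the following question, which to our knowledge has not been studied.

> *Can one finite dictionary, fixed in advance, keep its advantage for all time? If so, how large can the advantage be?*

We obtain two answers.

1. **Tanh networks (Theorem 2.5).** A plain PINN resolves frequencies of order $\log^{3/2}k$ in $k$ steps. Every piecewise analytic dictionary eventually falls back to this rate, with a constant independent of its size. Nevertheless, one explicit smooth dictionary resolves frequencies of order $N^{1/d}\log^{3/2}k$ for *every* $k$ beyond a polynomial in $N$. Up to a constant, no dictionary does better, even one tuned to $k$. We also determine how rough the words must be to achieve a given gain.
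2. **Kernels of finite smoothness (Theorem 2.7).** The best lasting reduction of the iteration count is a factor of order $\sum_{j\le N}j^{-4/d}$, so dimension four is critical.

All results concern the infinite-width linearized dynamics with the expected loss. Section 2 gives the construction and the proofs. Section 3 applies them to the Poisson problems of [2], and Section 4 lists what remains open.

## 2. Methodology

Subsection 2.1 fixes the model and Subsection 2.2 constructs the dictionary. The two main theorems follow in Subsections 2.3 and 2.4.

### 2.1. PD-PINN Training

Let $\Omega\subset\mathbb R^d$ be a bounded domain that is smooth or convex. Let $\mathcal L$ be a uniformly elliptic second order operator with coefficients smooth on $\bar\Omega$ and nonpositive zeroth order coefficient. After rescaling, $\bar\Omega\subset(-\pi,\pi)^d$, and we regard $\Omega$ as a subset of the torus $\mathbb T^d$. Fix an open cube $Q$ with $\bar Q\subset\Omega$.

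Put $\mathcal Aw=(\mathcal L[w],w|_{\partial\Omega})\in L^2(\Omega)\oplus L^2(\partial\Omega)$, with normalized measures. If $u$ solves (1), then $Loss(F)=\|\mathcal A(F-u)\|^2$. The only properties of the equation that we use are the injectivity of $\mathcal A$ and

$$c\|w\|_{H^2(Q)}\le\|\mathcal Aw\|\le C\|w\|_{H^2(\Omega)}.\tag{2}$$

These are standard. The adjoint Dirichlet problem is solvable with $H^2$ regularity [9, Chapter 8], [10, Chapter 3], so Green's formula gives $\|w\|_{L^2(\Omega)}\le C\|\mathcal Aw\|$. The interior estimate [9, Theorem 9.11] then gives the left inequality. The right one follows from the trace theorem.

In the tangent kernel model [11], a network with $N$ outputs has kernel $K(x,y)I_N$. Training from zero initial output is gradient descent in $\mathcal H^N$, where $\mathcal H$ is the reproducing kernel Hilbert space of $K$. In both cases below, $\mathcal H$ contains the constants and embeds in $C^2(\bar\Omega)$.

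A *dictionary* is any nonzero $D\in H^2(\Omega;\mathbb R^N)$. With $Tv=\mathcal A\langle D,v\rangle$, the iteration is

$$v_0=0,\qquad v_{k+1}=v_k-\|T\|^{-2}T^*(Tv_k-\mathcal Au).\tag{3}$$

The step is half the stability limit, so multiplying $D$ by a scalar has no effect. For a fixed $r>2$, we measure progress by

$$\mathcal E_k(D)=\sup\big\{Loss(\langle D,v_k\rangle)^{1/2}:\ \|u\|_{H^r(\mathbb T^d)}\le1\big\}.$$

This quantity is nonincreasing in $k$. Let $k_D(\varepsilon)$ be the first $k$ with $\mathcal E_k(D)\le\varepsilon$, and write $k_{\rm PINN}$ for the case $D=(1)$.

Constants $c,C,C_1,\dots$ depend only on $\Omega,Q,\mathcal L,K,r$. Only those written $C_D$ may depend on the dictionary. Complex-valued functions are handled through their real and imaginary parts.

The first lemma contains the usual estimates for the Landweber iteration [12].

**Lemma 2.1.** *Let $y=\mathcal Au$. For every $k\ge1$ and $v\in\mathcal H^N$,*

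$$\|T\|\,\|v_k\|\le\sqrt k\,\|y\|,\qquad \|Tv_k-y\|\le\|Tv-y\|+k^{-1/2}\|T\|\,\|v\|.$$

*Proof.* We may assume $\|T\|=1$. Then $v_k=T^*\sum_{j<k}(I-TT^*)^jy$ and $y-Tv_k=(I-TT^*)^ky$. For $0<\lambda\le1$,

$$\frac{1-(1-\lambda)^k}{\sqrt\lambda}\le\sqrt k,\qquad \sqrt\lambda\,(1-\lambda)^k\le k^{-1/2}.$$

Apply the spectral theorem, writing $y=(y-Tv)+Tv$ for the second claim. ∎

For lower bounds we normalize $\|T\|=1$. Applying (2) to constant $v$ then gives

$$\Big\|\sum_i a_if_i\Big\|_{H^2(Q)}\le C|a|\qquad(a\in\mathbb R^N).\tag{4}$$

We also use the classical dimension argument from the theory of widths [13].

**Lemma 2.2.** *There is $c_0>0$ with the following property. Suppose that $\|T\|=1$ and that a subspace $V\subset H^2(Q)$ of dimension at most $n$, with $n\ge1$, satisfies*

$$\operatorname{dist}_{H^2(Q)}(\langle D,v\rangle,V)\le c_0k^{-1/2}\|v\|\qquad(v\in\mathcal H^N).$$

*Then $\mathcal E_k(D)\ge c\,n^{-(r-2)/d}$.*

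*Proof.* Place $n+1$ disjoint copies of a fixed smooth bump in $Q$, each rescaled to width comparable to $n^{-1/d}$. On their span, $\|u\|_{H^r}\le Cn^{(r-2)/d}\|u\|_{H^2(Q)}$. This follows by scaling for integer $r$, and by interpolation otherwise.

Choose $u$ in the span, orthogonal to $V$, with $\|u\|_{H^2(Q)}=1$. By Lemma 2.1, the inner product of $\langle D,v_k\rangle$ with $u$ has modulus at most $c_0\|\mathcal Au\|$, which is at most $1/2$ for small $c_0$. Hence $\|\langle D,v_k\rangle-u\|_{H^2(Q)}\ge1/2$. Apply (2) and normalize $u$ in $H^r$. ∎

### 2.2. A Lacunary Dictionary

Fix an integer $M\ge1$ and set

$$m_0=\lceil(8\log 2M)^{3/2}\rceil,\qquad m_\ell=2^\ell m_0,\qquad \tau_\ell=m_\ell^{2/3},\qquad \delta_\ell=e^{-\tau_\ell}.$$

Thus $\delta_\ell\le(2M)^{-8}$. Define $\varphi_0=1$ and, for $1\le j<M$,

$$\varphi_j(t)=\sum_{0\le\ell_1\le\dots\le\ell_j}\delta_0\delta_1\cdots\delta_{\ell_j-1}\;e^{i(m_{\ell_1}+\dots+m_{\ell_j})t},\tag{5}$$

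where an empty product equals $1$. The dictionary $D_M$ consists of the $(2M-1)^d$ products $\psi_1(x_1)\cdots\psi_d(x_d)$ with factors in

$$\{1,\ \operatorname{Re}\varphi_1,\ \operatorname{Im}\varphi_1,\ \dots,\ \operatorname{Re}\varphi_{M-1},\ \operatorname{Im}\varphi_{M-1}\}.$$

In particular, $D_1$ gives the plain PINN. The dictionary does not depend on $k$, $r$, $\mathcal L$ or the network.

The leading term of $\varphi_j$ is $e^{ijm_0t}$, so $D_M$ is a perturbed Fourier dictionary. The perturbation is arranged so that cancelling the leading terms of neighbouring words exposes a dictionary of the same form, with twice the spacing. This cancellation can be repeated indefinitely.

For $B\ge1$, we say that a dictionary has *roughness at most $B$* if every ball in $\Omega$ contains a smaller ball on which the words are smooth and

$$|\partial^\alpha f_i|\le C_D\,B^{|\alpha|}(|\alpha|!)^{3/2}\qquad\text{for all }\alpha,i.\tag{6}$$

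The constant may depend on the ball. Words that are analytic on a dense open set have roughness at most $1$. This includes plane waves of arbitrary frequencies, splines and the usual smooth bumps.

Write $\|p\|_{\mathsf A}$ for the sum of the moduli of the Fourier coefficients of $p$, summed over components if $p$ is a vector.

**Lemma 2.3 (Frequency division at every scale).** *Let $\ell\ge0$ and $\Lambda=Mm_\ell$. For each $\nu\in\mathbb Z^d$ with $|\nu|_\infty<\Lambda$, there is a vector $p_\nu$ of trigonometric polynomials, of degree at most $2m_\ell$ in each variable, such that*

$$\|p_\nu\|_{\mathsf A}\le 2^de^{4d\tau_\ell},\qquad \|\langle D_M,p_\nu\rangle-e^{i\nu\cdot x}\|_{C^2}\le C\Lambda^2e^{-\tau_\ell/2}.$$

*Each word of $D_M$ has $C^2$ norm at most $C(Mm_0)^2$, and $D_M$ has roughness at most $CM$.*

*Proof.* Put $g_{\ell,0}=1$ and

$$g_{\ell,j}(t)=\sum_{\ell\le\ell_1\le\dots\le\ell_j}\delta_\ell\cdots\delta_{\ell_j-1}\,e^{i(m_{\ell_1}+\dots+m_{\ell_j})t},$$

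so that $g_{0,j}=\varphi_j$. There are $\binom{p+j-1}{p}\le M^p$ terms with $\ell_j=\ell+p$. Each has coefficient at most $\delta_\ell^p$ and frequency at most $j2^pm_\ell$. Hence the series converges in $C^2$.

Separating the terms with $\ell_1=\ell$ from the others gives

$$g_{\ell,j}=e^{im_\ell t}g_{\ell,j-1}+\delta_\ell\,g_{\ell+1,j}\qquad(1\le j<M).\tag{7}$$

Solve (7) for $g_{\ell+1,j}$ and use induction on $\ell$. This expresses $g_{\ell,j}$ as a combination of $\varphi_0,\dots,\varphi_j$ whose coefficients are trigonometric polynomials. Their degrees are at most $m_0+\dots+m_{\ell-1}<m_\ell$, and their total $\mathsf A$-norm is at most

$$\prod_{i<\ell}\frac2{\delta_i}\le\exp\Big(2\sum_{i<\ell}\tau_i\Big)\le e^{4\tau_\ell}.$$

Neither bound depends on $j$.

For $0\le\nu<Mm_\ell$, write $\nu=jm_\ell+a$ with $0\le j<M$ and $0\le a<m_\ell$. The term of $e^{iat}g_{\ell,j}$ with $p=0$ is $e^{i\nu t}$. Therefore

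$$\|e^{iat}g_{\ell,j}-e^{i\nu t}\|_{C^2}\le C\sum_{p\ge1}(M\delta_\ell)^p(M2^pm_\ell)^2\le CM^3m_\ell^2\delta_\ell\le Ce^{-\tau_\ell/2},\tag{8}$$

where we used $4M\delta_\ell\le1/2$ and $M^3\le e^{3\tau_\ell/8}$. Negative $\nu$ are obtained by conjugation. Writing $\varphi_j=\operatorname{Re}\varphi_j+i\operatorname{Im}\varphi_j$ and taking tensor products gives $p_\nu$. The case $\ell=0$ of (8) gives the bound on the words.

Finally, for $p\ge1$ we have $M^p\delta_0\cdots\delta_{p-1}\le2^{-p}\delta_{p-1}^{1/2}\le2^{-p}e^{-\tau_p/4}$. Thus

$$|\varphi_j^{(n)}|\le(Mm_0)^n+M^n\sup_{\tau>0}\tau^{3n/2}e^{-\tau/4}\le C_D(CM)^n(n!)^{3/2},$$

which proves the roughness bound. ∎

### 2.3. Training Bounds for Tanh Networks

Let $\sigma=\tanh$. Consider $L\ge1$ hidden layers with Gaussian initialization, weight variances $\alpha_l>0$ and bias variances $\beta_l>0$. The tangent kernel [11] is $K=K_{L+1}$, where $K_1=\Sigma_1=\alpha_1\,x\cdot y+\beta_1$ and

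$$\begin{aligned}\Sigma_{l+1}(x,y)&=\alpha_{l+1}\mathbb E[\sigma(h_l(x))\sigma(h_l(y))]+\beta_{l+1},\\ K_{l+1}(x,y)&=\Sigma_{l+1}(x,y)+\alpha_{l+1}\mathbb E[\sigma'(h_l(x))\sigma'(h_l(y))]\,K_l(x,y).\end{aligned}\tag{9}$$

Here $h_l$ is a centered Gaussian process on $\mathbb R^d$ with covariance $\Sigma_l$. Rescaling $\Omega$ only changes $\alpha_1$.

A function belongs to the Gevrey class $G^s$ if locally $|\partial^\alpha f|\le R^{|\alpha|+1}(|\alpha|!)^s$ for some $R$. We use three standard facts for $s>1$ [14]:

- $G^s$ contains cutoff functions.
- It is closed under products and under reciprocals of nonvanishing functions.
- Its compactly supported members have Fourier transforms that are $O(e^{-\epsilon|\xi|^{1/s}})$ for some $\epsilon>0$. The constants depend only on $s$, the derivative bounds and the support.

Fix a cutoff $\zeta_0\in G^{3/2}$ that is supported in $(-\pi,\pi)^d$ and equals $1$ near $\bar\Omega$. We need two coarse estimates on $\mathcal H$, which we prove directly.

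**Lemma 2.4.** *For the kernel (9), the following hold.*

(1) *On $[-\pi,\pi]^d$, every $v\in\mathcal H$ satisfies $|\partial^\alpha v|\le C^{|\alpha|+1}(|\alpha|!)^{3/2}\|v\|$.*

(2) *If $\tau\ge1$ and $|\xi|\le\tau^{3/2}$, there is $v\in\mathcal H+i\mathcal H$ with $\|v\|\le e^{C\tau}$ and $\|v-e^{i\xi\cdot x}\|_{C^2(\bar\Omega)}\le Ce^{-\tau}$.*

*Proof.* (1) It suffices to show that $K$ has a Hilbert space valued feature map of class $G^{3/2}$. This property is preserved by sums and products of kernels, and $\Sigma_1$ has it.

Suppose that $\Sigma_l$ has it. Then $h_l$ has a smooth version. Its derivatives in any unit direction are Gaussian, and locally $\|\partial^nh_l(x)\|_{L^2(\mathbb P)}\le C^n(n!)^{3/2}$ for $n\ge1$. Let $\rho$ be $\sigma$ or $\sigma'$. Cauchy's estimate in a strip gives $|\rho^{(j)}|\le C^{j+1}j!$ on $\mathbb R$. By Faà di Bruno's formula,

$$\frac{\partial^n\rho(h_l)}{n!}=\sum_{j=1}^n\frac{\rho^{(j)}(h_l)}{j!}\sum_{\substack{n_1+\dots+n_j=n\\ n_i\ge1}}\ \prod_{i=1}^j\frac{\partial^{n_i}h_l}{n_i!}.$$

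A centered Gaussian $Z$ satisfies $\|Z\|_{L^{2j}}\le\sqrt{2j}\,\|Z\|_{L^2}$. By Hölder's inequality, each product has $L^2(\mathbb P)$ norm at most

$$C^n(2j)^{j/2}\prod_i(n_i!)^{1/2}\le(C\sqrt{2e})^n(n!)^{1/2},$$

because $j^j\le e^jj!$ and $j!\prod_in_i!\le n!$. There are $2^{n-1}$ products in total. So $x\mapsto\rho(h_l(x))\in L^2(\mathbb P)$ is of class $G^{3/2}$, and induction in (9) proves (1).

(2) The functions $a_l(x)=\mathbb E\sigma'(h_l(x))$ are positive, and they lie in $G^{3/2}$ by the argument just given. In the order of positive semidefinite kernels,

$$\mathbb E[\sigma'(h_l(x))\sigma'(h_l(y))]\succeq a_l(x)a_l(y).$$

Put $a=a_2\cdots a_L$, with $a=1$ if $L=1$. The Schur product theorem and (9) give

$$K(x,y)\succeq c\,a(x)a(y)\,\mathbb E[\sigma(w\cdot x-b)\sigma(w\cdot y-b)],$$

where $(w,b)$ is the nondegenerate Gaussian vector of the first layer. Consequently

$$\big\|a(x)\,\mathbb E[\psi(w,b)\sigma(w\cdot x-b)]\big\|_{\mathcal H}\le C\|\psi\|_{L^2(\mathbb P)}.\tag{10}$$

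Set $S=(2\pi\sqrt d+1)\sqrt\tau$ and

$$\chi(z)=\pi^{-1/2}\int_{-S}^Se^{-(z-y)^2}\,dy,\qquad G(z)=e^{i\tau z}\chi(z).$$

For real $t$, apply the residue theorem to $G(z)\coth(z-t)$ in the strip $|\operatorname{Im}z|\le\pi/2$. Since $\coth(y\pm i\pi/2)=\tanh y$, we obtain

$$G(t)=\int_{\mathbb R}\phi(b)\sigma(t-b)\,db,\qquad \phi(b)=\frac{G(b+i\pi/2)-G(b-i\pi/2)}{2\pi i}.$$

Here $|\phi(b)|\le Ce^{\pi\tau/2}\chi(b)$. Restricting the integral to $|b|\le S+2\sqrt\tau$ therefore changes it by at most $Ce^{(\pi/2-4)\tau}$ in $C^2(\mathbb R)$. On $|t|\le S-\sqrt\tau$, the function $1-\chi$ and its first two derivatives are bounded by $C\tau e^{-\tau}$.

Substitute $t=w\cdot x$, and average the restricted integral over the ball $|w-\xi/\tau|\le e^{-\tau}$. On this ball $|w|\le2\sqrt\tau$, so $|w\cdot x|\le S-\sqrt\tau$ for $x\in\bar\Omega$. The average differs from $e^{i\xi\cdot x}$ by at most $C\tau^Ce^{-\tau}\le Ce^{-\tau/2}$ in $C^2(\bar\Omega)$.

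The volume of the ball, and the Gaussian density on the region of integration, are both at least $e^{-C\tau}$. By (10), we can thus approximate $a(x)e^{i\xi\cdot x}$ within $Ce^{-\tau/2}$ by an element of norm at most $e^{C\tau}$.

It remains to remove the factor $a$. Expand $\zeta_0/a=\sum_\mu c_\mu e^{i\mu\cdot x}$, where $|c_\mu|\le Ce^{-c|\mu|^{2/3}}$. On $\bar\Omega$,

$$e^{i\xi\cdot x}=\sum_\mu c_\mu\,a(x)e^{i(\xi+\mu)\cdot x}.$$

For a large constant $\kappa\ge1$, the terms with $|\mu|>(\kappa\tau)^{3/2}$ contribute at most $Ce^{-\tau}$ in $C^2$. Approximate the other terms as above, with $2\kappa\tau$ in place of $\tau$. ∎

**Theorem 2.5 (Lasting acceleration of tanh networks).** *Let $K$ be given by (9), and let $r>2$.*

(1) *For every $M\ge1$ and every $k\ge(2M)^{C_1}$,*
$$\mathcal E_k(D_M)\le C\,(M\log^{3/2}k)^{-(r-2)}.$$

(2) *For every dictionary $D$ with $N$ words and every $k\ge2N$,*
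$$\mathcal E_k(D)\ge c\,(N^{1/d}\log^{3/2}k)^{-(r-2)}.$$

(3) *For every dictionary $D$ of roughness at most $B$, whatever its size, and every $k\ge k_0(D,B)$,*
$$\mathcal E_k(D)\ge c\,(B\log^{3/2}k)^{-(r-2)}.$$

*Proof.* (1) Let $\|u\|_{H^r}\le1$. For a level $\ell$ to be chosen, write $\tau=\tau_\ell$ and $\Lambda=Mm_\ell=M\tau^{3/2}$. Let $u_\Lambda$ be the Fourier sum of $u$ over $|\nu|_\infty<\Lambda$. Then

$$\|u-u_\Lambda\|_{H^2}\le C\Lambda^{2-r},\qquad\|u_\Lambda\|_{\mathsf A}\le C\Lambda^d.$$

Form $p=\sum_{|\nu|_\infty<\Lambda}\hat u(\nu)p_\nu$ from Lemma 2.3. Its frequencies have length at most $2\sqrt d\,\tau^{3/2}$. Replace each exponential in $p$ by the approximant of Lemma 2.4(2) with parameter $(4d+1)\tau$, and take real parts. Since the words have $C^2$ norm at most $C\Lambda^2$, we obtain $v\in\mathcal H^N$ with

$$\|v\|\le\Lambda^de^{C\tau},\qquad\|\langle D_M,v\rangle-u_\Lambda\|_{C^2(\bar\Omega)}\le C\Lambda^{d+2}e^{-\tau/2}.$$

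There are at most $(2\Lambda)^d$ words, so $\|T\|\le C\Lambda^{d+2}$. Also $M\le e^{\tau/8}$. Hence $\|T\|\,\|v\|\le e^{C_2\tau}$, with $C_2$ independent of $M$ and $\ell$. Lemma 2.1 and (2) yield

$$\mathcal E_k(D_M)\le C\Lambda^{2-r}+C\Lambda^{d+2}e^{-\tau/2}+k^{-1/2}e^{C_2\tau}.\tag{11}$$

Choose the largest $\ell$ with $C_2\tau_\ell\le\frac14\log k$. It exists when $C_1$ is large, because $\tau_0\le16\log2M$. By maximality, $\tau\ge(\log k)/(8C_2)$, so the first term of (11) has the required size. The other two are at most $CM^{d+2}k^{-c}$. This also has the required size when $k\ge(2M)^{C_1}$ and $C_1$ is large enough.

(2) Normalize $\|T\|=1$. Let $V$ be spanned by the products of the words with trigonometric polynomials of degree at most $m$ in each variable. Then $\dim V\le N(2m+1)^d$.

By Lemma 2.4(1), truncating the Fourier series of $\zeta_0w$ approximates any $w\in\mathcal H$ within $Ce^{-cm^{2/3}}\|w\|$ in $C^2(\bar\Omega)$. Apply this to each component of $v$. Together with (4), it gives

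$$\operatorname{dist}_{H^2(Q)}(\langle D,v\rangle,V)\le C\sqrt N\,e^{-cm^{2/3}}\|v\|.$$

For $k\ge2N$, Lemma 2.2 applies with $m=\lceil C\log^{3/2}k\rceil$.

(3) Normalize $\|T\|=1$, and choose a ball in $Q$ on which (6) holds. Take a real $\zeta\in G^{5/4}$ supported in this ball with $\int\zeta^2=1$. Then $|\partial_1^n\zeta|\le C_D(n!)^{3/2}$. For $F=\langle D,v\rangle$, the Leibniz rule, (6) and Lemma 2.4(1) give

$$|\partial_1^n(\zeta\,\partial_1^2F)|\le C_D\,(C_3B)^n(n!)^{3/2}\|v\|\qquad(n\ge0).$$

The number of words and the size of the ball affect $C_D$, but not $C_3$.

Put $n=\lceil\log k\rceil$, $\Lambda=eC_3Bn^{3/2}$ and $u=\zeta\cos(\Lambda x_1)$. Integrating by parts $n$ times gives

$$\Big|\int u\,\partial_1^2F\Big|\le C_De^{-n}\|v\|\le C_D\|v\|/k.$$

Now let $v=v_k$ be the iterate for the solution $u$. By Lemma 2.1, the right side is at most $C_Dk^{-1/2}\Lambda^2=o(\Lambda^2)$. On the other hand, as $k\to\infty$,

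$$\int u\,\partial_1^2u=-(\tfrac12+o(1))\Lambda^2,\qquad\|u\|_{L^2(Q)}\le1,\qquad\|u\|_{H^r}\le(C+o(1))\Lambda^r,$$

with $C$ independent of $\zeta$. Thus $\|\partial_1^2(F-u)\|_{L^2(Q)}\ge\Lambda^2/4$ for large $k$. Applying (2) and normalizing $u$ gives $\mathcal E_k(D)\ge c\Lambda^{2-r}$. ∎

**Corollary 2.6.** *Let $N,B\ge1$ and $g=\min\{N^{1/d},B\}$. For all sufficiently small $\varepsilon$, depending on $D$, every dictionary with at most $N$ words and roughness at most $B$ satisfies*

$$k_D(\varepsilon)\ge k_{\rm PINN}(\varepsilon)^{\,c\,g^{-2/3}}.$$

*One such dictionary, independent of $\varepsilon$, satisfies*

$$k_D(\varepsilon)\le k_{\rm PINN}(\varepsilon)^{\,C\,g^{-2/3}}.$$

*Proof.* Parts (1) and (2) with $M=N=1$ give $\log k_{\rm PINN}(\varepsilon)\asymp\varepsilon^{-2/(3(r-2))}$. The lower bound follows from parts (2) and (3). For the upper bound, Lemma 2.3 shows that $D_M$ is admissible for some $M\ge cg$, where we take $M=1$ if $g$ is small. Apply part (1). ∎

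Two comments clarify these statements.

- In part (2) the dictionary may be chosen with knowledge of $k$. Part (1) shows that this knowledge is worth at most a constant factor in the loss.
- A lasting gain of order $M$ requires both about $M^d$ words and roughness about $M$. The dictionary $D_M$ is optimal in both respects.

### 2.4. Training Bounds for Kernels of Finite Smoothness

Now suppose that $\mathcal H=H^s(\Omega)$ with equivalent norms. This holds for Matérn kernels. It is also the Euclidean model for powers of ReLU, whose tangent kernels on spheres generate Sobolev spaces [8]. Write $\langle\mu\rangle=(1+|\mu|^2)^{1/2}$ and

$$\gamma_d(N)=\sum_{j=1}^Nj^{-4/d}\asymp\begin{cases}1,&d\le3,\\ \log 2N,&d=4,\\ N^{1-4/d},&d\ge5.\end{cases}$$

Here the obstruction comes from the step size. By (4), stability forces the words to form a Bessel system in $H^2$, and such a system has little total mass in $L^2$. This is an elementary instance of the principle behind Lieb's inequalities for orthonormal functions [15]. The matching dictionary uses the Fourier rescaling of [4].

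**Theorem 2.7 (Dimension four is critical).** *Let $s>d/2+2$ and $2<r<s$. For $k\ge(2N)^{C_1}$, every dictionary with $N$ words satisfies*

$$\mathcal E_k(D)\ge c\,(\gamma_d(N)\,k)^{-\frac{r-2}{2s-4}}.$$

*One dictionary with at most $N$ words satisfies the reverse inequality, with $C$ in place of $c$, for all these $k$. Thus the best lasting speed-up $k_{\rm PINN}(\varepsilon)/k_D(\varepsilon)$ has order $\gamma_d(N)$.*

*Proof.* Write $\gamma=\gamma_d(N)$. We extend elements of $\mathcal H$ to $H^s(\mathbb T^d)$ by a bounded linear operator.

*Lower bound.* Normalize $\|T\|=1$. Extend $f_i|_Q$ to $\phi_i\in H^2(\mathbb T^d)$ by a fixed bounded linear operator. By (4), the numbers $b_\mu=\langle\mu\rangle^4\sum_i|\hat\phi_i(\mu)|^2$ satisfy $b_\mu\le C$ and $\sum_\mu b_\mu\le CN$. Splitting at $|\mu|=N^{1/d}$ gives

$$\omega:=\sum_i\|\phi_i\|_{L^2}^2\le C\sum_{|\mu|\le N^{1/d}}\langle\mu\rangle^{-4}+CN^{1-4/d}\le C\gamma.\tag{12}$$

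Let $\Lambda\ge N^{1/d}$ and $\Lambda_0=\Lambda N^{-1/d}$. Split $v=v^{\rm lo}+v^{\rm mid}+v^{\rm hi}$ at the frequencies $\Lambda_0$ and $\Lambda$. Split $\phi=\phi^{\rm lo}+\phi^{\rm hi}$ at $\Lambda$. Then

$$\langle\phi,v\rangle=\langle\phi,v^{\rm lo}\rangle+\langle\phi^{\rm lo},v^{\rm mid}\rangle+Rv,\qquad Rv=\langle\phi^{\rm hi},v^{\rm mid}\rangle+\langle\phi,v^{\rm hi}\rangle.$$

The first term lies in a space of dimension at most $CN\Lambda_0^d=C\Lambda^d$. So does the second, since its frequencies are at most $2\Lambda$.

We compute the Hilbert–Schmidt norm of $R:H^s(\mathbb T^d)^N\to H^2(\mathbb T^d)$ in the Fourier basis. Using

$$\|\psi e^{i\nu\cdot x}\|_{H^2}^2\le C\big(\|\psi\|_{H^2}^2+|\nu|^4\|\psi\|_{L^2}^2\big),\qquad \Lambda^2\|\phi_i^{\rm hi}\|_{L^2}\le C\|\phi_i\|_{H^2}\le C,$$

we find

$$\|R\|_{\rm HS}^2\le CN\sum_{|\nu|>\Lambda_0}|\nu|^{-2s}+C\omega\sum_{|\nu|>\Lambda}|\nu|^{4-2s}\le C\Lambda^{d+4-2s}\big(N^{2s/d}\Lambda^{-4}+\omega\big).$$

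Adjoin the first $\lceil\Lambda^d\rceil$ left singular vectors of $R$ to the two spaces above, and restrict to $Q$. This gives a space $V$ of dimension at most $C\Lambda^d$ with

$$\operatorname{dist}_{H^2(Q)}(\langle D,v\rangle,V)^2\le C\Lambda^{4-2s}\big(N^{2s/d}\Lambda^{-4}+\omega\big)\|v\|^2.\tag{13}$$

Take $\Lambda=C_4(\gamma k)^{1/(2s-4)}$ with $C_4\ge1$. If $k\ge N^{s(s-2)/d}$, then $\Lambda\ge N^{s/(2d)}\ge N^{1/d}$, and by (12) the bracket in (13) is at most $C\gamma$. For large $C_4$, Lemma 2.2 gives $\mathcal E_k(D)\ge c\Lambda^{2-r}$.

*Upper bound.* Let $J\ge0$ be the largest integer with $(2J+1)^d\le N$. Use the word $1$ and, for each pair $\pm\mu$ with $0<|\mu|_\infty\le J$, the words

$$\sqrt2\,\langle\mu\rangle^{-2}\cos(\mu\cdot x),\qquad\sqrt2\,\langle\mu\rangle^{-2}\sin(\mu\cdot x).$$

Then $|D(x)|^2=\Gamma:=\sum_{|\mu|_\infty\le J}\langle\mu\rangle^{-4}\asymp\gamma$. A unitary change of output coordinates turns the words into $\langle\mu\rangle^{-2}e^{i\mu\cdot x}$. The Cauchy–Schwarz inequality, applied to each Fourier coefficient of $\langle D,v\rangle$, gives

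$$\|T\|^2\le C\sup_\nu\sum_\mu\frac{\langle\nu\rangle^4}{\langle\mu\rangle^4\langle\nu-\mu\rangle^{2s}}\le C\sum_{\mu\in\mathbb Z^d}\langle\mu\rangle^{4-2s}\le C.$$

Given $\|u\|_{H^r}\le1$, put $\Lambda=(\gamma k)^{1/(2s-4)}$ and $v=\Gamma^{-1}u_\Lambda D$. Then $\langle D,v\rangle=u_\Lambda$, and

$$\|v\|^2\le C\Gamma^{-1}\big(\|u_\Lambda\|_{H^s}^2+J^{2s}\|u_\Lambda\|_{L^2}^2\big)\le C\gamma^{-1}\Lambda^{2(s-r)}.$$

The last step uses $r<s$ and $k\ge(2N)^{C_1}$. By Lemma 2.1,

$$\mathcal E_k(D)\le C\Lambda^{2-r}+C(\gamma k)^{-1/2}\Lambda^{s-r}\le C\Lambda^{2-r}.$$

The case $N=1$ is the plain PINN, which gives the final assertion. ∎

## 3. Examples

The following are consequences of the theorems. No numerical experiments were run.

### 3.1. 1d Poisson's Equation

The dictionary of [2] is $\{1,\cos x,\sin x,\dots,\cos Jx,\sin Jx\}$, with $N=2J+1$ words. It is analytic. For tanh networks it therefore eventually needs at least $k_{\rm PINN}(\varepsilon)^c$ steps, with $c$ independent of $J$. The dictionary $D_{J+1}$ has the same size and needs at most $k_{\rm PINN}(\varepsilon)^{CN^{-2/3}}$ steps.

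For a Sobolev kernel, a large unweighted Fourier dictionary eventually slows training down. Rescale the interval by an integer factor, so that the words remain periodic. The highest mode and (2) give $\|T\|\ge cN^2$. We may take $\phi_i=f_i/\|T\|$ in (13), and then $\omega\le CN^{-3}$. The other term in the bracket tends to zero as $\Lambda\to\infty$. Lemma 2.2 therefore gives

$$k_D(\varepsilon)\ge cN^3\,k_{\rm PINN}(\varepsilon)\qquad\text{for small }\varepsilon.$$

### 3.2. 2d Poisson's Equation

The two-dimensional dictionary of [2] consists of products of weighted sines, so its lasting gain is again bounded independently of its size. For tanh networks, the lacunary dictionary with $N$ words gains a factor of order $\sqrt N$ in resolved frequency. It needs at most $k_{\rm PINN}(\varepsilon)^{CN^{-1/3}}$ steps. For a Sobolev kernel, no finite dictionary reduces the worst-case iteration count by more than a fixed factor as $\varepsilon\to0$.

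## 4. Conclusion

In the tangent kernel model, a fixed prior dictionary can accelerate a tanh PINN permanently. It can match, up to constants, a dictionary redesigned for each training budget. To do so its words must be sufficiently far from analytic, and the series (5) have the optimal order of both size and roughness. For kernels of finite smoothness, the step size restriction limits the lasting speed-up to order $\gamma_d(N)$.

These are worst-case statements over Sobolev balls, so they do not limit the benefit of a dictionary that already contains a particular solution. The constants have not been optimized, and the construction relies on cancellations whose practical value in finite precision is untested. It remains open whether analytic dictionaries leave the leading constant in $\log k_{\rm PINN}(\varepsilon)$ exactly unchanged. It is also open whether similar laws hold at finite width, or for adaptive optimizers such as Adam, which was used in [2].
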